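\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\m}{\mathfrak m}
\newcommand{\bW}{\mathbf W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{The Exact Token Sample Complexity of Deep Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many tokens a transformer needs in order to come within $\varepsilon$ of its infinite-context limit when the tokens are unbounded. The answer is $\varepsilon^{-\kappa+o(1)}$, with an exponent governed by the \emph{attention horizon} $H$ of Bohbot, Letrouit, Peyr\'e and Vialard. For one layer and sub-Gaussian tokens, the worst-case exponent is $\max\{2,4H^2\}$; their upper bound was $2+64H^2$. For $L$ layers it solves an explicit backward recursion: it stays equal to $2$ at every depth if $H\le1/2$, and it grows like $(2H)^{2L}$ otherwise. For Gaussian tokens, the worst-case exponent is $\max\{2,1+H^2\}$ for one layer, and $\max\{2,(1-H^2)^{-1}\}$ at continuous depth when $H<1$. For every $H>1$ we construct smooth weights under which independent Gaussian tokens have no infinite-context limit at all. The proofs adapt the forward--adjoint method of Chen, Lin, Liu and Rigollet to an adjoint that loses integrability at every layer.
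\end{abstract}

\maketitle

\section{Introduction}

An attention head tilts the distribution of the context in the direction of a query and returns the mean of the tilted measure. For a probability measure $\mu$ on $\RR^d$ and $p\in\RR^d$, write
\[
Z_\mu(p)=\int e^{\langle p,y\rangle}\dd\mu(y),\qquad
\alpha^\mu_p(y)=\frac{e^{\langle p,y\rangle}}{Z_\mu(p)},\qquad
\m(p,\mu)=\int y\,\alpha_p^\mu(y)\dd\mu(y).
\]
A transformer of depth $L$ moves a token $x_0\sim\mu_0$ according to
\begin{equation}\label{eq:model}
x_l=F_l\bigl(x_{l-1}+V_l\,\m(A_lx_{l-1},\mu_{l-1})\bigr),\qquad \mu_l=\mathrm{Law}(x_l),\qquad l=1,\dots,L.
\end{equation}
Here $A_l=K_l^\top Q_l$ is the key--query matrix, $V_l$ is the value matrix, and $F_l$ is a Lipschitz map such as a residual MLP. The continuous-depth version of the model~\cite{sander} is
\begin{equation}\label{eq:flow}
\dot x_s=V(s)\,\m(A(s)x_s,\mu_s),\qquad \mu_s=\mathrm{Law}(x_s),\qquad s\in[0,1].
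\end{equation}

Equations~\eqref{eq:model} and~\eqref{eq:flow} describe an infinite context. An actual network receives $n$ tokens, which we take to be independent draws from $\mu_0$, and it uses their empirical measure in place of the law. Bohbot, Letrouit, Peyr\'e and Vialard~\cite{bohbot} call the rate at which the two systems approach each other the \emph{token sample complexity}. On synthetic and real data they observe rates slower than $n^{-1/2}$. They attribute the slowdown to the attention horizon $H=\|\Sigma^{1/2}A\Sigma^{1/2}\|$, where $\Sigma$ is the sub-Gaussian parameter matrix of the tokens. For Lipschitz statistics of the output of one layer, they prove the rate $n^{-1/(2+64H^2)}$ up to logarithms. Their evidence for sharpness consists of experiments and of the hardmax case $H=\infty$. This leaves the following problem.
\begin{quote}
\emph{What is the exponent of the token sample complexity as a function of the attention horizon, and what does depth do to it?}
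\end{quote}

\hd{Related work.}
For compactly supported tokens, the limit $n\to\infty$ in~\eqref{eq:flow} is justified in~\cite{geshkovski,castin}. Chen, Lin, Liu and Rigollet~\cite{cllr} prove that a distinguished token then converges at rate $n^{-1/2}$. We borrow two ideas from their work. The first is to compare the interacting tokens with independent tokens moved by the limiting dynamics, as in Sznitman's coupling~\cite{sznitman}. Attention sees the context only through linear statistics, so this comparison avoids the slow Wasserstein law of large numbers. The second is to propagate the sensitivity to the context backward in depth by an adjoint variable. On a compact set this adjoint is bounded, and the exponent does not depend on the weights.

For sub-Gaussian tokens, concentration bounds for one attention layer appear in~\cite{bohbot,boursier}, and~\cite{bohbot} includes a corollary on compositions of layers. Stability and sampling bounds for transformers on noncompact data are given in~\cite{cole,baptista}. We know of no earlier matching upper and lower bounds in the sub-parametric regime at a finite horizon. Castin, Ablin, Carrillo and Peyr\'e~\cite{castin} found that~\eqref{eq:flow} has Gaussian solutions, which are studied further in~\cite{alcalde}. The mean-field theorem of~\cite{castin} requires compact support, so it does not say whether these solutions describe finitely many tokens.

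For one query and Gaussian keys, the softmax denominator is the partition function of the random energy model~\cite{derrida}, and its heavy-tailed fluctuations are well understood~\cite{benarous}. Our task is to follow such fluctuations through many queries and many layers. The construction in Theorem~\ref{thm:nolimit} moves an error across arbitrarily many scales in bounded time, in the spirit of Lorenz's predictability cascade~\cite{lorenz}.

\hd{Our contributions.}
\begin{itemize}
\item[\textbf{(C1)}] \emph{Sub-Gaussian tokens.} We find the exact worst-case exponent for every depth and every sequence of horizons (Theorem~\ref{thm:sub}).
\item[\textbf{(C2)}] \emph{Gaussian tokens.} We find the exact worst-case exponent for one layer and for continuous depth (Theorem~\ref{thm:gauss}).
\item[\textbf{(C3)}] \emph{Infinite sample complexity.} At continuous depth and any horizon above one, Gaussian tokens may fail to converge to any limit (Theorem~\ref{thm:nolimit}).
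\item[\textbf{(C4)}] \emph{Stability estimates.} On sub-Gaussian inputs, attention is a Lipschitz map from $L^q$ to $L^r$ for an explicit range of exponents (Proposition~\ref{prop:stab}).
\end{itemize}

\hd{Assumptions.}
Assumption~\ref{ass:A} asks for sub-Gaussian inputs and Lipschitz token-wise maps. Assumption~\ref{ass:B} concerns~\eqref{eq:flow} and asks that the Gaussian solution exist up to depth one. Both are stated in Section~\ref{sec:ass}. We work in coordinates in which $\Sigma=\mathrm{Id}$.

\hd{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\bW_1$ for the $1$-Wasserstein distance, and $q'=q/(q-1)$. The standard Gaussian measure on $\RR^d$ is $\gamma$, and $\gamma_n$ is the empirical measure of $n$ independent draws from it. Throughout,
\[
R=\sqrt{2\log n},\qquad
\cS(\tau,M)=\Bigl\{\mu:\int e^{|y|^2/(2\tau^2)}\dd\mu(y)\le M\Bigr\}.
\]
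Positive constants $c,C$ may change from line to line. They may depend on $d$, but never on $n$.

\section{Main results}\label{sec:main}

Let $\xi_1,\dots,\xi_n$ be independent with law $\mu_0$. Denote by $x^i_l$ the trajectory of $\xi_i$ under~\eqref{eq:model}. Denote by $\widehat x^i_l$ its trajectory when $\mu_{l-1}$ is replaced at each layer by $\widehat\mu_{l-1}=\frac1n\sum_j\delta_{\widehat x^j_{l-1}}$. For $r\in[1,2]$, the error is
\[
\cE_{n,r}=\Bigl(\frac1n\sum_{i=1}^n|\widehat x_L^i-x_L^i|^r\Bigr)^{1/r}.
\]
The same definition applies to~\eqref{eq:flow} at depth $s=1$. The points $x^i_L$ are independent, so every $1$-Lipschitz $\varphi$ satisfies $|\int\varphi\dd(\widehat\mu_L-\mu_L)|\le\cE_{n,1}+O_\PP(n^{-1/2})$.

\hd{Horizons.}
Let $\Lambda_l>0$ be a Lipschitz constant of $F_l$. The \emph{horizon of layer $l$} is $\sigma_{l-1}^2\|A_l\|$, where
\begin{equation}\label{eq:scale}
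\sigma_0=1,\qquad \sigma_l=\Lambda_l\bigl(1+2\sigma_{l-1}^2\|A_l\|\,\|V_l\|\bigr)\sigma_{l-1}.
\end{equation}
The number $\sigma_l$ bounds the scale of the tails after $l$ layers and is computed from the weights alone. The horizon of the first layer is the one defined in~\cite{bohbot}.

\subsection{Sample complexity for sub-Gaussian tokens}

Given $H_1,\dots,H_L\ge0$, define $q_L,\dots,q_0$ by
\begin{equation}\label{eq:rec}
q_L=r,\qquad q_{l-1}=\max\bigl\{q_l,\ \Gamma(H_l^2q_l)\bigr\},\qquad
\Gamma(t)=\begin{cases}(1-t)^{-1},&0\le t\le\frac12,\\ 4t,&t\ge\frac12.\end{cases}
\end{equation}

\begin{theorem}[Exact exponent at every depth]\label{thm:sub}
Adopt Assumption~\ref{ass:A} and fix $r\in[1,2]$.
\begin{enumerate}
\item[(i)] \emph{Upper bound.} Consider a network whose horizons are at most $H_1,\dots,H_L$. Let $\kappa\ge2$ satisfy $\kappa>q_0$, and let $\delta\in(0,1)$. There is a constant $C$, independent of $n$ and $\mu_0$, such that
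\[
\PP\bigl(\cE_{n,r}\le Cn^{-1/\kappa}\bigr)\ge1-\delta.
\]
\item[(ii)] \emph{Lower bound.} Let $0<\kappa<\max\{2,q_0\}$. There are a fixed network in dimension $L+2$ with horizons at most $H_1,\dots,H_L$, and input laws $\mu_0^{(n)}$ satisfying Assumption~\ref{ass:A}, such that
\[
\PP\bigl(\cE_{n,r}\ge n^{-1/\kappa}\bigr)\to1.
\]
When $r=1$, the same lower bound holds for $|\int y\dd(\widehat\mu_L-\mu_L)|$.
\end{enumerate}
\end{theorem}

The worst-case exponent is therefore $\max\{2,q_0\}$. The proof is in Appendix~\ref{app:sub}.

\smallskip\noindent\emph{Comparison with prior work.} For $L=1$ the exponent is $\max\{2,4rH^2\}$. With $r=1$, this replaces the exponent $2+64H^2$ of~\cite{bohbot} by the optimal one. In particular, one layer suffers no slowdown when $H<1/\sqrt2$.

\smallskip\noindent\emph{Role of depth.} Take $r=1$ and $H_l\equiv H$. If $H\le1/2$, then $q_l<2$ for all $l$, and the rate is $n^{-1/2}$ at every depth. If $H>1/2$, the inequality $\Gamma(t)\ge4t$, which is an equality for $t\ge1/2$, gives $q_0=c_H(2H)^{2L}$ for all large $L$. Each further layer then raises the required number of tokens to the power $4H^2$.

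\subsection{Sample complexity for Gaussian tokens}

The extremal laws in Theorem~\ref{thm:sub} have isolated outliers. Gaussian tokens do better.

\begin{theorem}[Exact Gaussian exponents]\label{thm:gauss}
Let $\mu_0=\gamma$. Consider either one layer of~\eqref{eq:model}, or the flow~\eqref{eq:flow} under Assumption~\ref{ass:B}, with horizon $H$. Set
\[
q_*=1+H^2\quad\text{for one layer},\qquad q_*=\sum_{k\ge0}H^{2k}\in[1,\infty]\quad\text{for the flow}.
\]
\begin{enumerate}
\item[(i)] If $\kappa\ge2$ and $\kappa>q_*$, then $\cE_{n,1}=O_\PP(n^{-1/\kappa})$.
\item[(ii)] Take $d=2$, $A\equiv He_1e_1^\top$, $V\equiv e_2e_2^\top$ and $F_1=\mathrm{id}$. If $0<\kappa<\max\{2,q_*\}$, then $\PP(\cE_{n,1}\ge n^{-1/\kappa})\to1$.
\end{enumerate}
\end{theorem}

For the flow, the worst-case rate is thus $n^{-1/2}$ when $H<1/\sqrt2$, and $n^{-(1-H^2)+o(1)}$ when $1/\sqrt2\le H<1$. No polynomial rate holds when $H\ge1$. Above $H=1$, convergence itself can fail. In the next statement, $\widehat\mu^n_1$ is the empirical measure of $n$ tokens at depth $s=1$, and $\mu_1$ is the Gaussian solution.

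\begin{theorem}[No infinite-context limit above horizon one]\label{thm:nolimit}
Let $H>1$, $d=3$ and $\mu_0=\gamma$. There are $C^\infty$ paths $A,V$ satisfying Assumption~\ref{ass:B} with horizon at most $H$, and constants $c>0$ and $\vartheta\in(0,1)$, such that with probability tending to one,
\[
\bW_1(\widehat\mu_1^n,\mu_1)\ge c\qquad\text{and}\qquad
\bW_1\bigl(\widehat\mu_1^n,\widehat\mu_1^{\lfloor n^\vartheta\rfloor}\bigr)\ge c .
\]
Moreover, $\widehat\mu_1^n$ does not converge in law in the $\bW_1$ topology.
\end{theorem}

These two theorems are proved in Appendices~\ref{app:gauss} and~\ref{app:nolimit}. The mechanism behind Theorem~\ref{thm:nolimit} is as follows. A Gaussian token at radius $\varrho$ attends to tokens at radius $H\varrho$, so for $H>1$ information travels inward. A sample of size $n$ ends at radius $R$. Our weights detect this edge and relay it to the bulk in about $\log R$ stages of bounded total duration. Its final position depends on $\log\log n$ modulo a fixed period, so it never settles.

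\section{The adjoint recursion}\label{sec:adjoint}

This section explains where~\eqref{eq:rec} comes from. Displace each context token $y$ by a small vector $u(y)$. To first order, the attention output at $x$ changes by
\[
(\mathcal Ku)(x)=\int\alpha^\mu_{Ax}(y)\Bigl[u(y)+\bigl(y-\m(Ax,\mu)\bigr)\langle Ax,u(y)\rangle\Bigr]\dd\mu(y).
\]
The transpose of $\mathcal K$ produces the nonlocal term of the measure adjoint equation in~\cite{cllr}. For unbounded tokens, the relevant question is between which Lebesgue spaces $\mathcal K$ acts. Up to polynomial factors, the Hille--Tamarkin test~\cite{hille} shows that it maps $L^q(\mu)$ to $L^r(\mu)$ if $x\mapsto\|\alpha^\mu_{Ax}\|_{L^{q'}(\mu)}$ lies in $L^r(\mu)$. To estimate this norm, let
\[
\beta(q)=\frac q{q-1}\quad\text{for }1<q\le2,\qquad \beta(q)=\frac4q\quad\text{for }q\ge2.
\]
The function $\beta$ is continuous and decreasing, and for $t\ge0$,
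\begin{equation}\label{eq:dual}
t\,\beta(q)<1\iff q>\Gamma(t).
\end{equation}

\begin{lemma}[Integrability of the attention kernel]\label{lem:kernel}
Let $\mu\in\cS(\tau,M)$, $k\ge0$ and $q>1$. The following hold for all $p\in\RR^d$, with constants that depend on $\mu$ only through $(\tau,M)$.
\begin{enumerate}
\item[(a)] $|\m(p,\mu)|\le2\tau^2|p|+C$, and $\int|y|^k\alpha_p^\mu\dd\mu\le C(1+|p|)^k$.
\item[(b)] If $b>\tau^2\beta(q)$, or if $\mu=\gamma$ and $b>1/(q-1)$, then
\[
\bigl\|(1+|p|+|y|)^k\alpha_p^\mu(y)\bigr\|_{L^{q'}(\mu)}\le Ce^{b|p|^2/2}.
\]
\end{enumerate}
\end{lemma}

With $H=\tau^2\|A\|$, the test succeeds when $rH^2\beta(q)<1$, that is, when $q>\Gamma(H^2r)$. This is one step of~\eqref{eq:rec}. The maximum with $q_l$ accounts for the residual connection.

Heuristically, the adjoint at layer $l$ has moments up to order $q_l'$. For $q_0>2$, an average of $n$ independent variables with moments up to order $q_0'$ fluctuates at scale $n^{-1/q_0}$, which is the rate in Theorem~\ref{thm:sub}. The proofs do not rely on this linearization. They use the nonlinear estimates of the next section.

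\section{Stability estimates}\label{sec:stab}

Two estimates give the upper bounds. Both are proved in Appendix~\ref{app:stab}.

\subsection{Stability of one layer}

\begin{proposition}[Lipschitz continuity from $L^q$ to $L^r$]\label{prop:stab}
Let $Y,\widetilde Y$ be random vectors on a probability space $(\Omega,\pi)$, with laws $\mu,\widetilde\mu\in\cS(\tau,M)$. Let $r\ge1$, $H=\tau^2\|A\|$ and $q>\max\{r,\Gamma(H^2r)\}$. Then
\[
\bigl\|\m(AY,\mu)-\m(A\widetilde Y,\widetilde\mu)\bigr\|_{L^r(\pi)}\le C\,\|Y-\widetilde Y\|_{L^q(\pi)},
\]
where $C$ depends only on $\tau,M,A,q,r$.
\end{proposition}

\subsection{Stability under sampling}

Let $\overline\mu$ be the empirical measure of $n$ independent draws from $\mu$. For $b>0$, put
\begin{equation}\label{eq:Xi}
\Xi=\sup_{p\in\RR^d}\ (1+|p|)\,e^{-b|p|^2/2}\Bigl|\int(1,y)\,\alpha_p^\mu(y)\dd(\overline\mu-\mu)(y)\Bigr|,
\end{equation}
where $(1,y)\in\RR^{1+d}$.

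\begin{proposition}[Sampling error, uniformly over queries]\label{prop:noise}
Let $\mu\in\cS(\tau,M)$ and $\kappa\ge2$. Suppose that $b>\tau^2\beta(\kappa)$, or that $\mu=\gamma$ and $b>1/(\kappa-1)$. Then $\EE\,\Xi\le Cn^{-1/\kappa}$. On the event $\overline\mu\in\cS(\tau,M)$,
\[
|\m(p,\overline\mu)-\m(p,\mu)|\le C\,\Xi\,e^{b|p|^2/2}\qquad\text{for all }p\in\RR^d.
\]
The constants depend only on $\tau,M,\kappa,b,d$.
\end{proposition}

Proposition~\ref{prop:noise} bounds the error that a layer creates on independent tokens. Proposition~\ref{prop:stab} carries that error through the remaining layers.

\section{Assumptions}\label{sec:ass}

\begin{assumption}[Sub-Gaussian inputs and Lipschitz layers]\label{ass:A}
The input law satisfies $Z_{\mu_0}(p)\le e^{|p|^2/2}$ for all $p\in\RR^d$, and each $F_l:\RR^d\to\RR^d$ is $\Lambda_l$-Lipschitz.
\end{assumption}

A centered sub-Gaussian law with parameter matrix $\Sigma\succ0$ is brought to this form by $x\mapsto\Sigma^{-1/2}x$. This change of variables replaces $A_l$ by $\Sigma^{1/2}A_l\Sigma^{1/2}$.

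\begin{assumption}[Gaussian flow]\label{ass:B}
The paths $A,V:[0,1]\to\RR^{d\times d}$ are continuous, and the matrix equation
\begin{equation}\label{eq:T}
\dot T_s=V(s)T_sT_s^\top A(s)T_s,\qquad T_0=\mathrm{Id},
\end{equation}
has a solution on $[0,1]$.
\end{assumption}

Let $\Sigma_s=T_sT_s^\top$. Since $\m(p,\mathcal N(0,\Sigma))=\Sigma p$, the trajectory $x_s=T_sx_0$ with $\mu_s=\mathcal N(0,\Sigma_s)$ solves~\eqref{eq:flow}. This is the Gaussian solution of~\cite{castin}, and it is the reference trajectory in $\cE_{n,1}$. Each $T_s$ is invertible, because $T$ solves the linear equation $\dot T=V\Sigma AT$. The \emph{horizon of the flow} is
\[
H=\max_{s\in[0,1]}\|\Sigma_s^{1/2}A(s)\Sigma_s^{1/2}\|=\max_{s\in[0,1]}\|T_s^\top A(s)T_s\|.
\]

\section{Conclusion}

The token sample complexity of attention is set by the integrability that the adjoint loses across layers. This gives exact worst-case exponents for sub-Gaussian tokens at every finite depth, and for Gaussian tokens at depth one and at continuous depth.

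We have not tracked how the constants depend on the dimension, nor the subpolynomial corrections at the critical exponent. The weights in Theorem~\ref{thm:nolimit} vary with depth. We do not know whether Gaussian tokens can fail to converge under constant weights, or at $H=1$. In both cases Theorem~\ref{thm:gauss} already excludes a general polynomial rate.

\appendix

\section{Kernel and stability estimates: Proofs of Lemma~\ref{lem:kernel} and Propositions~\ref{prop:stab} and~\ref{prop:noise}}\label{app:stab}

The exponential moment in the definition of $\cS(\tau,M)$ justifies every differentiation under an integral below.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $\rho=\tau\sqrt{2\log M}$. Jensen's inequality gives $\int|y|^2\dd\mu\le\rho^2$. By Jensen's and Young's inequalities,
\begin{equation}\label{eq:Z}
e^{-\rho|p|}\le Z_\mu(p)\le Me^{\tau^2|p|^2/2}.
\end{equation}

(a) Let $\varrho^2=\int|y|^2\alpha_p^\mu\dd\mu$. Applying Jensen's inequality under $\alpha_p^\mu\mu$ to $|y|^2/(2\tau^2)-\langle p,y\rangle$ gives
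\[
\frac{\varrho^2}{2\tau^2}-|p|\varrho\le\log\frac M{Z_\mu(p)}\le\frac{\rho^2}{2\tau^2}+|p|\rho .
\]
Hence $|\m(p,\mu)|\le\varrho\le\rho+2\tau^2|p|$. If $|y|\ge\rho+8\tau^2|p|$, then~\eqref{eq:Z} gives $\alpha_p^\mu(y)\le e^{2|p||y|}\le e^{|y|^2/(4\tau^2)}$. Splitting the integral at this radius proves the moment bound.

(b) For $q\le2$, \eqref{eq:Z} gives
\[
\|\alpha_p^\mu\|_{L^{q'}}=\frac{Z_\mu(q'p)^{1/q'}}{Z_\mu(p)}\le Me^{\beta(q)\tau^2|p|^2/2+\rho|p|}.
\]
For $q\ge2$, interpolation with $\|\alpha_p^\mu\|_{L^1}=1$ gives $\|\alpha_p^\mu\|_{L^{q'}}\le\|\alpha_p^\mu\|_{L^2}^{2/q}$, and the same bound follows. For $\mu=\gamma$, the norm equals $e^{|p|^2/(2(q-1))}$. To include the polynomial factor, use these bounds with a slightly smaller $q$ and apply H\"older's inequality. The strict inequality on $b$ absorbs the loss.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $U=\widetilde Y-Y$ and $Y_t=Y+tU$ for $t\in[0,1]$. By convexity, the law $\mu_t$ of $Y_t$ lies in $\cS(\tau,M)$. Fix $\omega\in\Omega$, and put $p_t=AY_t(\omega)$ and $\m_t=\m(p_t,\mu_t)$. Then
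\[
\frac{\mathrm d\m_t}{\mathrm dt}=\int\alpha_{p_t}^{\mu_t}(Y_t)\Bigl[U+(Y_t-\m_t)\bigl(\langle p_t,U\rangle+\langle AU(\omega),Y_t\rangle\bigr)\Bigr]\dd\pi .
\]
By~\eqref{eq:dual}, there is $b>\tau^2\beta(q)$ with $rb\|A\|^2\le\tau^{-2}$. H\"older's inequality and Lemma~\ref{lem:kernel} give
\[
\Bigl|\frac{\mathrm d\m_t}{\mathrm dt}\Bigr|\le Ce^{b|p_t|^2/2}\,\|U\|_{L^q}+C(1+|p_t|)^2\,|U(\omega)|.
\]
Take the $L^r$ norm in $\omega$. The factor $e^{b|p_t|^2/2}$ has norm at most $M^{1/r}$. Since $q>r$, the second term has norm at most $C\|U\|_{L^q}$ by H\"older's inequality. Integrating over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Choose $b_0<b$ that still satisfies the hypothesis, and let
\[
\Theta(p)=e^{-b_0|p|^2/2}\int(1,y)\,\alpha_p^\mu(y)\dd(\overline\mu-\mu)(y).
\]
The Sobolev embedding $W^{d,1}(\RR^d)\subset L^\infty(\RR^d)$ gives $\Xi\le C\sum_{|\nu|\le d}\int|\partial^\nu\Theta|\dd p$.

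The derivatives of $\log Z_\mu$ are cumulants of $\alpha_p^\mu\mu$. Lemma~\ref{lem:kernel}(a) therefore gives
\[
|\partial_p^\nu\alpha_p^\mu(y)|\le C(1+|p|+|y|)^{|\nu|}\alpha_p^\mu(y).
\]
By Lemma~\ref{lem:kernel}(b), each coordinate of $\partial^\nu\Theta(p)$ is then an average of $n$ independent centered variables with $L^{\kappa'}$ norm at most $Ce^{-c|p|^2}$. The von Bahr--Esseen inequality~\cite{vbe} states that $\EE|\sum_jX_j|^t\le2\sum_j\EE|X_j|^t$ for independent centered real $X_j$ and $t\in[1,2]$. With $t=\kappa'$, it yields $\EE|\partial^\nu\Theta(p)|\le Cn^{-1/\kappa}e^{-c|p|^2}$. Integration in $p$ proves the first claim.

The second claim follows from Lemma~\ref{lem:kernel}(a), applied to $\overline\mu$, and the identity
\[
\m(p,\overline\mu)-\m(p,\mu)=\int\bigl(y-\m(p,\overline\mu)\bigr)\alpha_p^\mu(y)\dd(\overline\mu-\mu)(y).\qedhere
\]
\end{proof}

\section{Sub-Gaussian tokens: Proof of Theorem~\ref{thm:sub}}\label{app:sub}

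\subsection{The upper bound}

For $\tau_0>1$, define
\[
\widetilde H_l=\tau_{l-1}^2\|A_l\|,\qquad \tau_l=\tau_0\Lambda_l(1+2\widetilde H_l\|V_l\|)\tau_{l-1}.
\]
As $\tau_0\downarrow1$, the numbers $\tau_l$ tend to the scales~\eqref{eq:scale}. The recursion~\eqref{eq:rec} is continuous and monotone, and $\kappa>q_0$. We can therefore fix $\tau_0>1$ and exponents $\widetilde q_l$ such that
\[
\widetilde q_L=r,\qquad \widetilde q_{l-1}>\max\{\widetilde q_l,\Gamma(\widetilde H_l^2\widetilde q_l)\},\qquad \widetilde q_0\le\kappa .
\]
As in~\cite{cllr}, introduce $\overline\mu_l=\frac1n\sum_i\delta_{x_l^i}$. It is the empirical measure of $n$ independent draws from $\mu_l$.

\hd{Tails.}
Integrating Assumption~\ref{ass:A} over $p\sim\mathcal N(0,\tau_0^{-2}\mathrm{Id})$ gives
\[
\int e^{|y|^2/(2\tau_0^2)}\dd\mu_0\le(1-\tau_0^{-2})^{-d/2}.
\]
By Markov's inequality, there is $M_0$ such that $\mu_0,\widehat\mu_0\in\cS(\tau_0,M_0)$ with probability at least $1-\delta/2$. We work on this event.

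By Lemma~\ref{lem:kernel}(a), layer $l$ with any context in $\cS(\tau_{l-1},M_{l-1})$ sends a point $x$ to a point $x'$ with $|x'|/\tau_l\le|x|/(\tau_0\tau_{l-1})+C$. Since $\tau_0>1$, this implies $|x'|^2/\tau_l^2\le|x|^2/\tau_{l-1}^2+C$. By induction, $\mu_l,\overline\mu_l,\widehat\mu_l\in\cS(\tau_l,M_l)$, with deterministic $M_l$ independent of $n$ and $\mu_0$.

\hd{Errors.}
Let $\pi$ be the uniform measure on $\{1,\dots,n\}$, and let $D_l$ be the $L^{\widetilde q_l}(\pi)$ norm of $i\mapsto\widehat x_l^i-x_l^i$. Split the error in the attention output of layer $l$ as
\[
\bigl[\m(A_l\widehat x^i_{l-1},\widehat\mu_{l-1})-\m(A_lx^i_{l-1},\overline\mu_{l-1})\bigr]
+\bigl[\m(A_lx^i_{l-1},\overline\mu_{l-1})-\m(A_lx^i_{l-1},\mu_{l-1})\bigr].
\]
By Proposition~\ref{prop:stab}, the first bracket has $L^{\widetilde q_l}(\pi)$ norm at most $CD_{l-1}$.

Since $\kappa>\Gamma(\widetilde H_l^2\widetilde q_l)$, \eqref{eq:dual} provides $b>\tau_{l-1}^2\beta(\kappa)$ with $\widetilde q_lb\|A_l\|^2\le\tau_{l-1}^{-2}$. By Proposition~\ref{prop:noise} and $\overline\mu_{l-1}\in\cS(\tau_{l-1},M_{l-1})$, the second bracket has norm at most $C\Xi_l$, where $\EE\,\Xi_l\le Cn^{-1/\kappa}$.

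As $F_l$ is Lipschitz and $\widetilde q_l\le\widetilde q_{l-1}$, we obtain $D_l\le C(D_{l-1}+\Xi_l)$. Since $D_0=0$, it follows that $\cE_{n,r}=D_L\le C\sum_l\Xi_l$. Markov's inequality proves~(i).\qed

\subsection{The lower bound}

If $q_0\le2$, take $\mu_0^{(n)}=\gamma$, $A_1=0$, $V_1=\mathrm{Id}$ and $F_1=\mathrm{id}$, and let the other layers be the identity. Both errors are then multiples of $|\frac1n\sum_i\xi_i|$, and (ii) follows.

Assume now that $q_0>2$. Layers with $q_{l-1}=q_l$ are taken to be the identity and removed from the numbering. At least one layer remains, and every remaining layer has $H_l>0$ and $q_{l-1}=\Gamma(H_l^2q_l)>q_l$. Define
\[
t_0=1,\qquad t_l=t_{l-1}\min\{H_lq_l,\,1/(2H_l)\}.
\]
Checking the two branches of $\Gamma$ gives
\[
\frac{t_l^2}{q_l}+(t_{l-1}^2-2H_lt_lt_{l-1})_+=\frac{t_{l-1}^2}{q_{l-1}}.
\]
It follows that $0<t_l<t_{l-1}$, and that the function
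\[
\mathcal C(h_1,\dots,h_L)=\frac{t_L^2}r+\sum_{l=1}^L(t_{l-1}^2-2h_lt_lt_{l-1})_+
\]
equals $1/q_0$ at $(H_1,\dots,H_L)$. Choose $h_l\in(0,H_l)$ and $\eta>0$ such that $\mathcal C(h)+(L+1)\eta<1/\kappa$ and $(1+\eta)t_L^2<1$.

\hd{The network.}
Let $e_0,\dots,e_L,e_*$ be orthonormal, and call the coordinate along $e_*$ the \emph{register}. Set
\[
A_l=h_le_{l-1}e_l^\top,\qquad V_1=\epsilon\,e_*e_0^\top,\qquad V_l=\epsilon\,e_*e_*^\top\quad(l\ge2).
\]
Let $F_l$ replace the register by its positive part, so that $\Lambda_l=1$. For small $\epsilon>0$ the horizons are at most $H_l$. Only the register ever changes.

\hd{The law.}
Let $y_l=t_lRe_l$ for $0\le l\le L$. The law $\mu_0^{(n)}$ gives mass $\pi_l=n^{-(1+\eta)t_l^2}$ to each of $y_l$ and $-y_l$, and the remaining mass to the origin.

To verify Assumption~\ref{ass:A}, put $a=t_lR$, so that $\pi_l=e^{-(1+\eta)a^2/2}$. For $k\ge1$, the inequalities $(2k-1)!!\ge2^kk!/(2k)$ and $x^k\le k!\,e^x$ give
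\[
\frac{a^{2k}}{(2k-1)!!}\le2k(1+\eta/2)^{-k}e^{(1+\eta/2)a^2/2}\le Ce^{(1+\eta/2)a^2/2}.
\]
For large $n$, we thus have $2\pi_la^{2k}\le(2k-1)!!$ for all $k\ge1$. Comparing power series yields $2\pi_l(\cosh(au)-1)\le e^{u^2/2}-1$ for real $u$. Hence
\[
Z_{\mu_0^{(n)}}(p)\le1+\sum_l\bigl(e^{\langle p,e_l\rangle^2/2}-1\bigr)\le e^{|p|^2/2}.
\]

\hd{The two systems.}
Consider the infinite-context system. At layer $l$, the query $y_l$ gives the score $h_lt_lt_{l-1}R^2$ to $y_{l-1}$ and a nonpositive score to every other atom. The attention weight of $y_{l-1}$ therefore satisfies
\[
\omega_l\ge\tfrac12\min\bigl\{1,\pi_{l-1}n^{2h_lt_lt_{l-1}}\bigr\}.
\]
After the first layer, the register of $y_1$ equals $\epsilon R\omega_1(1-n^{-4h_1t_1})$, which is at least $\epsilon\omega_1$ for large $n$. All registers are nonnegative. By induction, the register of $y_L$ after the last layer is at least $\epsilon^L\prod_l\omega_l$.

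With probability at least $1-2n^{-\eta}$, the sample contains neither $y_0$ nor $-y_0$. All registers of the $n$-token system then stay at zero. Since $n\pi_L\to\infty$, with probability tending to one a fraction at least $\pi_L/2$ of the sample lies at $y_L$. On these events, for large $n$,
\[
\cE_{n,r}\ge(\pi_L/2)^{1/r}\epsilon^L\prod_l\omega_l\ge c\,n^{-\mathcal C(h)-(L+1)\eta}\ge n^{-1/\kappa}.
\]
The mean register is at least $\pi_L\epsilon^L\prod_l\omega_l$ under $\mu_L$ and is zero under $\widehat\mu_L$. This proves the last claim of~(ii).\qed

\section{Gaussian tokens: Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

With probability tending to one,
\begin{equation}\label{eq:edge}
\max_j|\xi_j|\le R+1\qquad\text{and}\qquad\int e^{|\xi|^2/2}\dd\gamma_n\le R^{d+1}.
\end{equation}
The first inequality is a union bound. The second follows from the first and Markov's inequality, because $\int_{|\xi|\le R+1}e^{|\xi|^2/2}\dd\gamma\le CR^d$.

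\subsection{The upper bounds}

For one layer, choose $b>1/(\kappa-1)$ with $bH^2<1$. By the law of large numbers, there is $M$ such that $\gamma,\gamma_n\in\cS(2,M)$ with probability tending to one. Proposition~\ref{prop:noise} then gives
\[
\cE_{n,1}\le C\,\Xi\int e^{bH^2|\xi|^2/2}\dd\gamma_n=O_\PP(n^{-1/\kappa}).
\]

For the flow, the condition $\kappa>q_*$ means that $H^2/(\kappa-1)<1/\kappa$. Choose $b>1/(\kappa-1)$ and $a,a'$ with $bH^2<a<a'<1/\kappa$. Let $\psi(\xi)=e^{a|\xi|^2/2}$ and $a''=a+1/(1+b)$. Then $a''<1$, and Young's inequality gives
\begin{equation}\label{eq:young}
\alpha_p^\gamma(\xi)\,\psi(\xi)\le e^{b|p|^2/2}e^{a''|\xi|^2/2}.
\end{equation}
Let $\Xi$ be defined by~\eqref{eq:Xi} with $\mu=\gamma$. Given $\delta>0$, for large $n$ there is an event of probability at least $1-\delta$ on which~\eqref{eq:edge} holds and
\[
\Xi\le Cn^{-1/\kappa},\qquad\int(1+|\xi|)e^{a''|\xi|^2/2}\dd\gamma_n\le C.
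\]
We work on this event.

Write $\widehat x^i_s=T_s(\xi_i+u_i(s))$. Fix $i$ and set $p=T_s^\top A(s)T_s(\xi_i+u_i)$. By~\eqref{eq:T},
\begin{equation}\label{eq:u}
\dot u_i=T_s^{-1}V(s)T_s\,
\frac{\frac1n\sum_j\alpha_p^\gamma(\xi_j)\,e^{\langle p,u_j\rangle}(\xi_j-p+u_j)}{\frac1n\sum_j\alpha_p^\gamma(\xi_j)\,e^{\langle p,u_j\rangle}}.
\end{equation}
Let $D(s)=\max_j|u_j(s)|/\psi(\xi_j)$, and consider the maximal initial interval on which $D\le n^{-a'}$. Since $\psi(\xi_j)\le n^{a+o(1)}$, on this interval $\max_j|u_j|\le n^{-c}$. For large $n$ it follows that $|\langle p,u_j\rangle|\le1$ and $|p|\le H|\xi_i|+1$. As $bH^2<a$,
\[
(1+|p|)^2e^{b|p|^2/2}\le C\psi(\xi_i).
\]
In particular $|\int\alpha_p^\gamma\dd\gamma_n-1|\le C\Xi\psi(\xi_i)\le1/2$, so the denominator in~\eqref{eq:u} is at least $1/(2e)$. By~\eqref{eq:young}, the numerator has norm at most
\[
\Bigl|\int(\xi-p)\alpha_p^\gamma\dd\gamma_n\Bigr|+\frac{C(1+|p|)^2}n\sum_j\alpha_p^\gamma(\xi_j)(1+|\xi_j|)\,|u_j|
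\le C\psi(\xi_i)\,(\Xi+D).
\]
Thus $D(s)\le C\int_0^s(\Xi+D)$, and Gr\"onwall's inequality gives $D\le C\Xi\le Cn^{-1/\kappa}$. This is less than $n^{-a'}$ for large $n$, so the interval is all of $[0,1]$. Finally, $\cE_{n,1}\le CD(1)\int\psi\dd\gamma_n\le Cn^{-1/\kappa}$.\qed

\subsection{The lower bounds}

Since $VA=0$, the infinite-context tokens do not move. Write $\xi_j=(z_j,v_j)$. In the $n$-token system the $z_j$ are constant, and so is the attention matrix
\[
P_{ij}=\frac{e^{Hz_iz_j}}{\sum_me^{Hz_iz_m}}.
\]
The vector $v=(v_j)$ becomes $v+Pv$ after one layer, and $e^Pv$ under the flow. Let $\pi$ be the uniform row vector. Then $\cE_{n,1}\ge|wv|$, where $w=\pi P$ for one layer and $w=\sum_{k\ge1}\pi P^k/k!$ for the flow. Given the $z_j$, the variable $wv$ has law $\mathcal N(0,|w|^2)$.

Each $\pi P^k$ is a probability vector, so $|w|\ge n^{-1/2}$. Let $S_k=\sum_{l=0}^kH^{2l}$. It remains to show that, for fixed $k\ge1$ and $\epsilon>0$,
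\begin{equation}\label{eq:Pk}
\PP\bigl(|\pi P^k|\ge n^{-1/S_k-\epsilon}\bigr)\to1.
\end{equation}

Fix $t\in(0,1)$ and set $t_l=tH^{k-l}S_l/S_k\in[0,t]$ for $0\le l\le k$. Then $t_k=t$ and $t_l-Ht_{l-1}=tH^{k-l}/S_k$, so
\[
t_0^2+\sum_{l=1}^k(t_l-Ht_{l-1})^2=\frac{t^2}{S_k}.
\]
With probability tending to one, each set $I_l=\{j:t_lR\le z_j\le t_lR+1\}$ has $n^{1-t_l^2+o(1)}$ elements. By~\eqref{eq:edge},
\[
\sum_me^{Hz_iz_m}\le e^{H^2z_i^2/2}\sum_me^{z_m^2/2}\le n^{1+o(1)}e^{H^2z_i^2/2}.
\]
Hence $\sum_{j\in I_l}P_{ij}\ge n^{-(t_l-Ht_{l-1})^2+o(1)}$ for every $i\in I_{l-1}$. Multiplying these bounds shows that $\pi P^k$ gives mass at least $n^{-t^2/S_k+o(1)}$ to $I_k$. By Cauchy--Schwarz,
\[
|\pi P^k|\ge n^{-t^2/S_k-(1-t^2)/2+o(1)}.
\]
Taking $t$ close to $1$ proves~\eqref{eq:Pk}.\qed

\section{The cascade: Proof of Theorem~\ref{thm:nolimit}}\label{app:nolimit}

Fix $\lambda\in(1,H)$, and fix $\theta\in(0,1/2)$ with $\lambda(1-\theta)>1$. We choose an integer $k_0$ large in terms of $(\lambda,\theta)$, and then take $n$ large. Until Section~\ref{sec:end}, constants depend only on $(\lambda,\theta)$.

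\subsection{The weights}

For $k\ge k_0$, set
\[
\ell_k=\lambda^{k/24},\qquad \eta_k=\ell_k^{-1},\qquad b_k=\ell_k^{-20},\qquad \lambda_k=\lambda+\eta_k,\qquad c_k=2\sum_{i\ge0}\lambda_{k+2i}\eta_{k+2i}.
\]
Let $e_0,e_1,e_2$ be the standard basis of $\RR^3$. We call $z=\langle e_0,x\rangle$ the \emph{label} of $x$, and the other two coordinates its \emph{registers}. Write $e_{[k]}=e_1$ for odd $k$ and $e_{[k]}=e_2$ for even $k$. Define
\[
A_\infty=\lambda e_0e_0^\top,\qquad
A_k^\pm=\bigl(\lambda_ke_0\pm b_k(e_{[k+1]}-c_{k+1}e_0)\bigr)e_0^\top .
\]
Choose smooth functions $\zeta_\pm:(0,1)\to[0,1]$ with disjoint compact supports, and smooth probability densities $\chi_\pm$ supported in $\{\zeta_\pm=1\}$. \emph{Stage $k$} is the depth interval $[\frac1{k+1},\frac1k]$, so stages with larger index come first. On stage $k$, with $\sigma=k(k+1)s-k\in[0,1]$, set
\[
A(s)=A_\infty+\sum_\pm\zeta_\pm(\sigma)(A_k^\pm-A_\infty),\qquad
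V(s)=k(k+1)\,\eta_k\sum_\pm\chi_\pm(\sigma)\,e_{[k]}e_0^\top .
\]
For $s=0$ and for $s>1/k_0$, set $(A,V)=(A_\infty,0)$. The amplitudes decay exponentially in $k$, and each derivative costs a power of $k$. Hence $A$ and $V$ are $C^\infty$ on $[0,1]$.

Labels are conserved, and the velocity of a token depends only on its label. Stage $k$ writes to the register $e_{[k]}$ and does not read it. It therefore adds exactly $\eta_k(g_k^++g_k^-)(z)$ to that register, where $g_k^\pm(z)$ is the attention average of the labels under $A_k^\pm$. Put
\begin{equation}\label{eq:fw}
f_k(z)=g_k^+(z)+g_k^-(z)-2\lambda_kz,\qquad w_k=\sum_{i\ge0}\eta_{k+2i}f_{k+2i}.
\end{equation}
By depth $1/k$, the register $e_{[k]}$ has increased by $c_kz+w_k(z)$. Consequently,
\begin{equation}\label{eq:g}
g_k^\pm(z)=\frac{\sum_jz_je^{S_j}}{\sum_je^{S_j}},\qquad
S_j=\lambda_kzz_j\pm b_kz\bigl(v_j+w_{k+1}(z_j)\bigr),
\end{equation}
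where $z_j=\langle e_0,\xi_j\rangle$ and $v_j=\langle e_{[k+1]},\xi_j\rangle$.

If $\gamma_n$ is replaced by $\gamma$, then $w_k\equiv0$ and $g_k^\pm(z)=\lambda_kz$ solve~\eqref{eq:fw}--\eqref{eq:g}. The resulting flow is linear, so it solves~\eqref{eq:T}. As $k_0\to\infty$, we have $T_s\to\mathrm{Id}$ and $A(s)\to A_\infty$ uniformly. Thus Assumption~\ref{ass:B} holds, with horizon at most $H$ for large $k_0$.

The two signs serve a purpose. Their first-order responses to $w_{k+1}$ cancel, so small errors decay quadratically. A large value of $w_{k+1}$ is detected by one of the two signs and passed on.

\subsection{A good event and a quadrature estimate}

Let $h=e^{-R/6}$. Let $\Omega_n$ be the event on which~\eqref{eq:edge} and the following hold:
\begin{enumerate}
\item[(E1)] $\int e^{|\xi|^2/4}\dd\gamma_n\le3$;
\item[(E2)] $\max_jz_j\ge R-R^{-1/2}$;
\item[(E3)] $|\gamma_n(Q)/\gamma(Q)-1|\le h$ for every cube $Q$ of the grid $h\mathbb Z^3$ contained in $\{|\xi|\le R-1\}$.
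\end{enumerate}
Then $\PP(\Omega_n)\to1$. Indeed, (E1) follows from the law of large numbers, since $2^{3/2}<3$. For (E2), the expected number of labels above $R-R^{-1/2}$ diverges. In (E3) there are at most $CR^3e^{R/2}$ cubes, each with $n\gamma(Q)\ge ch^3e^R$. By Chernoff's bound, each cube fails with probability at most $2\exp(-ce^{R/6})$.

From now on we work on $\Omega_n$. By~\eqref{eq:edge}, $|\xi_j|^2\le R^2+8\log R$ for all $j$.

As long as $|\widehat x_s^j|\le2(1+|\xi_j|)$ for all $j$, (E1) gives $\widehat\mu_s\in\cS(4,4)$. Lemma~\ref{lem:kernel}(a) then gives $|\m(A(s)x,\widehat\mu_s)|\le C(1+|z|)$. Since $\int_0^1\|V\|=2\sum_{k\ge k_0}\eta_k$ is small, the bound on $\widehat x_s^j$ persists on $[0,1]$. Moreover, the derivative of $g_k^\pm$ is a covariance of two quantities bounded by $CR$. Hence
\begin{equation}\label{eq:apriori}
|w_k(y)|\le C\eta_k(1+|y|),\qquad \mathrm{Lip}(w_k)\le CR^2 .
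\end{equation}

Let $G$ be a standard normal variable. For $p,t\in\RR$ and $W:\RR\to\RR$, with $v_j$ either register of $\xi_j$, define
\[
\mathsf D(p,W)=\frac{\EE[Ge^{W(p+G)}]}{\EE[e^{W(p+G)}]},\qquad
\widehat{\mathsf D}(p,t,W)=\frac{\sum_j(z_j-p)e^{pz_j+tv_j+W(z_j)}}{\sum_je^{pz_j+tv_j+W(z_j)}}.
\]
The next lemma is deterministic on $\Omega_n$, so $W$ may depend on the sample.

\begin{lemma}[Quadrature]\label{lem:quad}
Let $\varrho\ge R^{1/30}$ and $\sqrt{p^2+t^2}+\varrho\le R-2$. Suppose that $W$ is $R^4$-Lipschitz and that $|W(y)|\le(\varrho^2+(y-p)^2)/16$ for all $y$. Then, for large $n$,
\[
|\widehat{\mathsf D}(p,t,W)-\mathsf D(p,W)|\le R^{-1}.
\]
\end{lemma}

\begin{proof}
Let $u\in\RR^3$ satisfy $\langle u,\xi\rangle=pz+tv$, and let $\Psi(\xi)=\alpha_u^\gamma(\xi)e^{W(z)}$. The two quantities are the ratio of $\int(z-p)\Psi$ to $\int\Psi$, taken under $\gamma_n$ and under $\gamma$. By Jensen's inequality, $Z:=\int\Psi\dd\gamma\ge e^{-(\varrho^2+1)/16}$.

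Let $\mathcal Q$ be the union of the grid cubes that meet $\{|\xi-u|\le\varrho\}$. Outside $\mathcal Q$ we have $W(z)\le|\xi-u|^2/8$, and so
\[
(1+|z-p|)\,\Psi(\xi)\le Ce^{|\xi|^2/2}e^{-|\xi-u|^2/3}.
\]
By~\eqref{eq:edge}, this region contributes at most $CR^4e^{-\varrho^2/4}Z$ to each of the four integrals.

On each cube of $\mathcal Q$, (E3) applies, $\log\Psi$ varies by at most $CR^4h$, and $|z-p|\le R$. The two numerators, and the two denominators, therefore differ by at most
\[
C(R^5h+R^4e^{-\varrho^2/4})Z=o(R^{-2})Z.
\]
Since $|\mathsf D(p,W)|\le R+1$, the claim follows.
\end{proof}

\subsection{Propagation of the edge}

Let $K$ be any integer with $\lambda^{K+1}\le R\le\lambda^{K+3}$. Put
\[
R_k=R\lambda^{k-K-1}\in[\ell_k^{24},\lambda^2\ell_k^{24}],\qquad \underline a_k=(1-\theta+1/k)R_k .
\]

\begin{proposition}[A sharp front at every stage]\label{prop:front}
On $\Omega_n$, for every $k_0\le k\le K$ there is $a_k\in[(1-1/k)R_k,R_k]$ such that:
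\begin{enumerate}
\item[(P1)] $|f_k|\le\ell_k^{-7}$ on $[\underline a_k,a_k]$;
\item[(P2)] $|f_l|\le\ell_k^{-7}$ on $[\underline a_k,a_k+10\ell_k]$ for every $l>k$;
\item[(P3)] $|f_k|\ge1$ on an interval $I_k\subset[a_k,a_k+10\ell_k]$ of length one.
\end{enumerate}
\end{proposition}

By~\eqref{eq:fw}, these properties imply
\begin{equation}\label{eq:wfront}
|w_l|\le C\ell_k^{-8}\ \text{ on }[\underline a_k,a_k]\text{ for all }l\ge k,\qquad |w_k|\ge\eta_k/2\ \text{ on }I_k.
\end{equation}

\begin{proof}
We use downward induction on $k$. Steps 1 and 2 treat $k=K$, and in them $\ell=\ell_K\asymp R^{1/24}$.

\hd{Step 1: queries that point beyond the sample.}
Let $\mathcal I=[(1-\theta)R,R+1]$, and let $\Delta$ be the supremum of $|g_l^\pm(z)-R|$ over $l>K$, $z\in\mathcal I$ and both signs. It is finite because $|g_l^\pm|\le R+1$. We claim that $\Delta\le CR^{-1/2}$.

By~\eqref{eq:fw}, for $m>K$,
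\begin{equation}\label{eq:affine}
w_m(y)=\mathrm{const}-c_my+\widetilde w_m(y),\qquad
|\widetilde w_m|\le C\eta_K\Delta\ \text{ on }\mathcal I,\qquad |\widetilde w_m|\le C\eta_KR\ \text{ on }\RR,
\end{equation}
where $\widetilde w_m=\sum_i\eta_{m+2i}(g^+_{m+2i}+g^-_{m+2i}-2R)$.

Let $*$ index the largest label. Then $|z_*-R|\le R^{-1/2}$, and $|\xi_*|^2\le R^2+8\log R$ gives $v_*^2\le3R^{1/2}$. Labels outside $\mathcal I$ satisfy $z_*-z_j\ge\theta R/2$. So~\eqref{eq:affine} gives, for all $j$,
\begin{equation}\label{eq:osc}
|w_m(z_j)-w_m(z_*)|\le C\eta_K(z_*-z_j+\Delta).
\end{equation}

Fix $l>K$, $z\in\mathcal I$ and a sign. Put $p=\lambda_lz\ge(1+c)R$ and $t=\pm b_lz$, so that $|t|\le C\ell^4$. Let $\mathsf E$ denote the average over $j$ with the weights of~\eqref{eq:g} at stage $l$, and let $D=z_*-\mathsf Ez_j\ge0$. By Jensen's inequality and~\eqref{eq:edge},
\[
\mathsf E\Bigl[\frac{|\xi_j|^2}2-S_j\Bigr]\le\log\frac{\sum_je^{|\xi_j|^2/2}}{\sum_je^{S_j}}\le\frac{R^2}2+4\log R-S_* .
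\]
On the left, use $z_j^2/2\ge R^2/2+R(z_j-R)$ and $v_j^2/2-tv_j\ge-t^2/2$. After rearranging,
\[
(p-R)D\le R^{1/2}+4\log R+\frac{t^2}2+|tv_*|+|t|\,\mathsf E|w_{l+1}(z_j)-w_{l+1}(z_*)|.
\]
With~\eqref{eq:osc}, this gives $cRD\le CR^{1/2}+C\ell^3(D+\Delta)$. For large $n$ we obtain $D\le CR^{-1/2}+\Delta/2$. Since $|g_l^\pm(z)-R|\le D+R^{-1/2}$, taking the supremum proves the claim.

\hd{Step 2: the edge creates a front.}
Let $l\ge K$ and $z\in[\underline a_K,R_K+10\ell]$. Put
\[
p^\pm=(\lambda_l\mp b_lc_{l+1})z,\qquad W(y)=b_lz\,\widetilde w_{l+1}(\min\{y,R+1\}).
\]
By~\eqref{eq:g} and~\eqref{eq:affine},
\[
g_l^\pm(z)-p^\pm=\widehat{\mathsf D}(p^\pm,\pm b_lz,\pm W),\qquad f_l(z)=\sum_\pm\bigl(g_l^\pm(z)-p^\pm\bigr).
\]
Step 1 gives $|W|\le C\ell^{-9}$ on $[(1-\theta)R,\infty)$. Everywhere, $|W|\le C\ell^3R$. Moreover $p^\pm\ge\lambda z\ge(1-\theta)R+R/K$, and $\ell^3R=o(R^2/K^2)$. Hence $\mathsf D(p^\pm,\pm W)=O(\ell^{-9})$, and Lemma~\ref{lem:quad} applies with $\varrho=\ell/2$ whenever $p^\pm\le R-\ell$. For each sign we conclude that
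\begin{equation}\label{eq:inside}
p^\pm\le R-\ell\quad\Longrightarrow\quad|g_l^\pm(z)-p^\pm|\le C\ell^{-9}.
\end{equation}

Set $a_K=(R-\ell)/(\lambda_K+b_Kc_{K+1})$. It lies in $[(1-C\eta_K)R_K,R_K]$, hence in the required range. Property (P1) follows from~\eqref{eq:inside}. For $l>K$ and $z\le a_K+10\ell$,
\[
p^\pm\le R-\ell-(\eta_K-\eta_{K+1})a_K+C\ell\le R-\ell,
\]
because $(\eta_K-\eta_{K+1})a_K\ge c\ell^{23}$. This proves (P2).

Finally, let $l=K$ and $z\in[a_K+9\ell,a_K+10\ell]$. Then $p^-\ge R+8\ell$, so $g_K^--p^-\le1-8\ell$. Also $g_K^+-p^+\le\ell+1$: use~\eqref{eq:inside} if $p^+\le R-\ell$, and $g_K^+\le R+1$ otherwise. Hence $f_K(z)\le-1$, which proves (P3).

\hd{Step 3: from stage $k+1$ to stage $k$.}
Let $k_0\le k<K$, and assume the proposition for $k+1$. Write $\ell=\ell_k$, $a=a_{k+1}$ and $J=\ell^{14}$. For $l\ge k$ and $z\in[\underline a_k,R_k+10\ell]$, put $p=\lambda_lz$ and $W=b_lz\,w_{l+1}$. By~\eqref{eq:apriori} and~\eqref{eq:wfront},
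\begin{equation}\label{eq:W}
|W(y)|\le C\ell^3(1+|y|)\ \text{ on }\RR,\qquad |W|\le C\ell^{-4}\ \text{ on }[\underline a_{k+1},a].
\end{equation}
Here $p\le R/\lambda+o(R)$ and $b_lz\le CR^{1/6}$. Lemma~\ref{lem:quad} therefore applies with $\varrho=(1-1/\lambda)R/2$, and gives
\begin{equation}\label{eq:fD}
f_l(z)=\mathsf D(p,W)+\mathsf D(p,-W)+O(\ell^{-24}).
\end{equation}
If $|G|\ge J$, then $|W(p+G)|\le C\ell^3(\ell^{24}+|G|)\le G^2/8$. Thus
\begin{equation}\label{eq:tail}
\EE\bigl[(1+|G|)e^{|W(p+G)|};\,|G|\ge J\bigr]\le e^{-\ell}.
\end{equation}
We also have $p-\underline a_{k+1}\ge R_{k+1}/(k(k+1))\ge J$.

Suppose that $p\le a-\ell$. The sets $B^\pm=\{y>a:\pm w_{l+1}(y)\ge0\}$ do not depend on $z$. Define
\[
N^\pm=\EE\bigl[e^{|W(p+G)|};\,p+G\in B^\pm\bigr],\qquad
\widetilde N^\pm=\EE\bigl[Ge^{|W(p+G)|};\,p+G\in B^\pm\bigr],
\]
and $N=N^++N^-$. By~\eqref{eq:tail}, $\ell N^\pm\le\widetilde N^\pm\le JN^\pm+e^{-\ell}$.

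We evaluate the two expectations in $\mathsf D(p,\pm W)$ region by region. The region $y<\underline a_{k+1}$ contributes $O(e^{-\ell})$ by~\eqref{eq:tail}. So does $(a,\infty)\setminus B^\pm$, where $e^{\pm W}\le1$ and $G\ge\ell$. On $[\underline a_{k+1},a]$, we expand $e^{\pm W}=1\pm W+O(\ell^{-8})$ using~\eqref{eq:W}. The result is
\[
\mathsf D(p,\pm W)=\frac{\pm\epsilon+\widetilde N^\pm+O(\ell^{-8})}{1+N^\pm+O(\ell^{-4})},
\]
where $\epsilon=\EE[GW(p+G);\,p+G\in[\underline a_{k+1},a]]=O(\ell^{-4})$. Together with~\eqref{eq:fD}, this has three consequences for $p\le a-\ell$.
\begin{enumerate}
\item[(a)] If $N\le\ell^{-24}$, then $\widetilde N^\pm=O(\ell^{-10})$ and the terms $\pm\epsilon$ cancel. Hence $|f_l(z)|\le C\ell^{-8}\le\ell^{-7}$.
\item[(b)] If $N\ge2$, then one of $\mathsf D(p,\pm W)$ is at least $(\ell-1)/3$ and the other is at least $-1$. Hence $f_l(z)\ge1$.
\item[(c)] If $p\le a-J$, then $N\le2e^{-\ell}<\ell^{-24}$ by~\eqref{eq:tail}, so (a) applies.
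\end{enumerate}

Now take $l=k$ and regard $N$ as a function of $z$:
\[
N(z)=\frac1{\sqrt{2\pi}}\sum_\pm\int_{B^\pm}\exp\Bigl(b_kz|w_{k+1}(y)|-\frac{(y-\lambda_kz)^2}2\Bigr)\dd y .
\]
It is continuous. While $\lambda_kz\le a-\ell$, the exponent has $z$-derivative at least $\ell$, so $e^{-\ell z}N(z)$ is nondecreasing. At $\lambda_kz=a-4\ell$, the interval $I_{k+1}$ lies within distance $C\ell$ of $p$, and $|W|\ge c\ell^3$ on it by~\eqref{eq:wfront}. Hence $N\ge e^{c\ell^3-C\ell^2}\ge2$ at that point. In view of (c), there is $a_k$ with
\[
N(a_k)=\ell^{-24},\qquad a-J\le\lambda_ka_k\le a-4\ell .
\]
The values of $z$ used here are admissible, and $a_k$ lies in the required range, because
\[
\frac a{\lambda_k}\le R_k,\qquad
\frac{a-J}{\lambda_k}\ge\Bigl(1-\frac1{k+1}-C\eta_k\Bigr)R_k\ge\Bigl(1-\frac1k\Bigr)R_k\ge\underline a_k.
\]

Monotonicity of $N$ and (a) give (P1). On $I_k=[a_k+1,a_k+2]$ we have $\lambda_kz\le a-\ell$ and $N\ge e^\ell\ell^{-24}\ge2$, so (b) gives (P3). For $l>k$ and $z\le a_k+10\ell$,
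\[
p\le\lambda_{k+1}(a_k+10\ell)\le a-(\eta_k-\eta_{k+1})a_k+C\ell\le a-c\ell^{23}+C\ell\le a-J,
\]
so (c) gives (P2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nolimit}}\label{sec:end}

Take $k=k_0$. Tokens do not move after depth $1/k$. At depth one, the coordinate $\langle e_{[k]},x\rangle-c_kz$ of token $j$ therefore equals $\langle e_{[k]},\xi_j\rangle+w_k(z_j)$. Under $\mu_1$, the same coordinate is standard normal and independent of the label. For an interval $I$ of length one, let
\[
\varphi_I(x)=\operatorname{dist}(z,\RR\setminus I)\,\arctan\bigl(\langle e_{[k]},x\rangle-c_kz\bigr).
\]
These functions are uniformly Lipschitz and satisfy $\int\varphi_I\dd\mu_1=0$. Put $\omega(I)=\EE\operatorname{dist}(G,\RR\setminus I)$ and $\Phi(t)=\EE\arctan(G+t)$. The function $\Phi$ is odd and strictly increasing.

By~\eqref{eq:wfront} and continuity, $w_k$ has a constant sign on $I_k$. Since $\arctan$ is increasing,
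\begin{equation}\label{eq:signal}
\Bigl|\int\varphi_{I_k}\dd\widehat\mu_1^n\Bigr|\ge\omega(I_k)\,\Phi(\eta_k/2)-C\,\bW_1(\gamma_n,\gamma).
\end{equation}
The interval $I_k$ lies in a bounded set independent of $n$, so $\omega(I_k)\ge c$. As $\bW_1(\gamma_n,\gamma)\to0$ in probability, the first inequality of the theorem follows.

Let $\vartheta=(1-\theta/2)^2$ and $n'=\lfloor n^\vartheta\rfloor$, and mark the quantities attached to $n'$ with a prime. Then $R'/R\to1-\theta/2>1/\lambda$. The integer $K$ with $\lambda^{K+1}\le R'<\lambda^{K+2}$ is therefore admissible for both sample sizes. For large $k_0$ and $n$,
\[
I_k'\subset\bigl[(1-1/k)R_k',\,R_k'+10\ell_k\bigr]\subset\bigl[\underline a_k,(1-1/k)R_k\bigr]\subset[\underline a_k,a_k].
\]
By~\eqref{eq:wfront}, $|w_k|\le\eta_k/4$ on $I_k'$, and so
\[
\Bigl|\int\varphi_{I_k'}\dd\widehat\mu_1^n\Bigr|\le\omega(I_k')\,\Phi(\eta_k/4)+C\,\bW_1(\gamma_n,\gamma).
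\]
Comparing this with~\eqref{eq:signal} for $n'$ proves the second inequality.

This last bound holds for every pair of samples taken from two events whose probabilities tend to one. The L\'evy--Prokhorov distance between the laws of $\widehat\mu_1^n$ and $\widehat\mu_1^{n'}$ thus stays bounded away from zero, and $\widehat\mu_1^n$ has no limit in law.\qed

\end{document}
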